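\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fw}{F_{\mathrm{w}}}
\newcommand{\Astar}{A^{\star}}
\newcommand{\Ls}{L_D^{\star}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{A Short Proof of the Exact Risk Ratios for\\
Weighted Data Selection in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much geometry does it take to compute the cost of training on a few
weighted examples? Let $\Fw(d,n)$ be the worst-case factor by which the loss
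of minimum-norm least squares in $\R^d$ grows when the learner is given only
the best $n$ weighted examples of a dataset. Zhang proved $\Fw(3,4)=5/3$,
$\Fw(4,5)=2$ and $\Fw(4,6)=3/2$ by a long case analysis of positive bases.
We give a short self-contained proof. It rests on one inequality, adapted
from an averaging argument of Liu and Wang, which bounds the risk ratio by
the average size of the positive circuits in a decomposition of the residual
mass. For the hardest value, $\Fw(4,5)$, we pass to the quotient by a
heaviest circuit plane and decompose there, removing two-element circuits
first. What remains lies in a single plane, and the bound follows. The same
inequality gives $\Fw(d,2d-1)=1+1/d$, the known values for all $n\ge3d/2$,
and the general bound $\Fw(d,d+k)\le1+\lfloor d/(k+1)\rfloor$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A least squares fit can often be reproduced from a small reweighted part of
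the data. \citet{HMSYerm} showed that in dimension $d$ a budget of $2d$
examples always suffices, that $d$ examples can cost a factor $d+1$ in the
loss, and that smaller budgets admit no guarantee. Question~2 of
\citet{HMSYopen} asks for the worst-case factor $\Fw(d,n)$ when $d<n<2d$.

\citet{Zhang} answered the question for $n=2d-1$ and for the cells
$(d,n)=(3,4)$, $(4,5)$ and $(4,6)$. That proof puts a smallest positive
basis of loss gradients in normal form and then determines, form by form,
where the other gradients can lie. \citet{LW} later settled all $n\ge3d/2$,
which includes $(4,6)$, and the cell $(5,6)$. Their theorems do not cover
$(3,4)$ or $(4,5)$, and their proof for $(5,6)$ takes $\Fw(4,5)=2$ as an
input. We prove all of Zhang's values from scratch, using linear algebra and
the fact that a polytope is the convex hull of its vertices.

\paragraph{Contributions.}
\begin{itemize}\setlength{\itemsep}{1pt}
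\item \textbf{The cell $(4,5)$ without classification.} One greedy
decomposition replaces the analysis of positive bases of sizes $5$ to $8$,
including the rectangle configuration and the extremal-basis lemma of
\citet{Zhang} (Proposition~\ref{prop:four}). This is the main new step.
\item \textbf{The cell $(3,4)$ without normal forms.} We obtain the required
cover by three planes from an observation about three rays in the plane
(Proposition~\ref{prop:three}).
\item \textbf{One inequality for all upper bounds.} Lemma~\ref{lem:main}
extends the averaging argument of \citet{LW} to every budget and to data
with zero residuals or deficient rank. With it we need no whitening, volume
sampling, Steinitz theorem or structure theory of positive bases. It also
gives an upper bound in every cell (Theorem~\ref{thm:general}).
\end{itemize}

\paragraph{Proof architecture.} The normalized squared residuals form a
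probability distribution $p$, under which the suitably scaled features have
mean zero. With one example beyond the first $d$, the selector can keep the
predictor optimal on the span $P$ of a positive circuit. Split $p$ into
positive circuits modulo $P$. Each unit of mass in a circuit of size $c$
then costs at most $c-1$. In dimension four the only difficult case is that
all circuits have size at most three. Mass in $P$ costs $0$, mass in pairs
costs $1$, and mass in triangles costs $2$. If pairs are removed first, all
the triangles lie in one plane $P'$, so the total cost is at most
$1-p(P)+p(P')$. Taking $P$ to be a heaviest plane makes this at most $1$.

\paragraph{Reading guide.} Section~\ref{sec:setting} has the statements and
Section~\ref{sec:tools} the inequality. Sections~\ref{sec:proofs}
and~\ref{sec:structure} complete the proofs. Sections~\ref{sec:related}
and~\ref{sec:discussion} give attributions and comments.

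\section{Setting and main results}\label{sec:setting}

Let $D=\{(x_i,y_i)\}_{i=1}^N$ be a finite multiset in $\R^d\times\R$. Put
\[
\rho_i(w)=y_i-\ip{w}{x_i},\qquad
L_D(w)=\frac1N\sum_i\rho_i(w)^2,\qquad \Ls=\min_wL_D(w).
\]
A \emph{selection} of budget $n$ is an objective
$F=\sum_{i\in S}\omega_i\rho_i^2$ with $1\le|S|\le n$ and all $\omega_i>0$.
The learner outputs $\Astar(F)$, the minimizer of $F$ of least Euclidean
norm. The output does not change if the weights are normalized to sum to
one. Define
\[
\Ls(n;\Astar)=\inf_FL_D(\Astar(F)),\qquad
\Fw(d,n)=\sup_D\frac{\Ls(n;\Astar)}{\Ls},
\]
where $F$ ranges over selections of budget $n$, $0/0=1$, and $c/0=\infty$
for $c>0$.

\paragraph{The three cells.}

\begin{theorem}[\citealp{Zhang}]\label{thm:cells}
$\Fw(3,4)=\frac53$, $\Fw(4,5)=2$ and $\Fw(4,6)=\frac32$.
\end{theorem}

\paragraph{Large budgets.} The third value is the case $d=4$, $k=2$ of the
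next theorem.

\begin{theorem}[\citealp{LW}]\label{thm:half}
If $d/2\le k\le d$, then $\Fw(d,d+k)=2-k/d$.
\end{theorem}

\paragraph{General bounds.} For $0\le k<d$ let
\[
\Gamma_{d,k}=\max\Bigl\{\frac{s-k}{1/r_1+\dots+1/r_s}\ :\
s>k,\quad r_j\in\mathbb Z_{>0},\quad r_1+\dots+r_s=d\Bigr\}.
\]

\begin{theorem}\label{thm:general}
For $0\le k<d$,
\[
1+\Gamma_{d,k}\ \le\ \Fw(d,d+k)\ \le\ 1+\Bigl\lfloor\frac d{k+1}\Bigr\rfloor .
\]
\end{theorem}

The lower bound is due to \citet{Zhang}. The formula $\Fw(d,2d-1)=1+1/d$ is
the case $k=d-1$ of Theorem~\ref{thm:half} for $d\ge2$, and of
Theorem~\ref{thm:general} for $d=1$.

\section{Preliminaries and tools}\label{sec:tools}

\paragraph{Vectors and masses.} For the upper bounds, fix $D$, a minimizer
$w^\star$ of $L_D$, and $X=\spn\{x_i\}$. If the features of a selection span
$X$, all its minimizers make the same predictions on $D$, so the tie rule
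plays no role. The ratio is $1$ if $X=\{0\}$. It is also $1$ if $\Ls=0$,
since we can select a basis of $X$. Assume that neither holds, and write
\[
\delta_k=\Ls(d+k;\Astar)/\Ls-1 .
\]
Let $\eta_i=\rho_i(w^\star)$, $I=\{i:\eta_i\ne0\}$,
$A=\spn\{x_i:i\notin I\}$ and $V=X/A$. For $i\in I$ define
\[
v_i=x_i/\eta_i+A\in V,\qquad p_i=\eta_i^2\Big/\sum_j\eta_j^2 .
\]
The $v_i$ span $V$, and $\dim V\le d$. The normal equation
$\sum_i\eta_ix_i=0$ gives $\sum_ip_iv_i=0$. The \emph{mass} of a set
$P\subseteq V$ is $p(P)=\sum_{i:v_i\in P}p_i$.

A linear functional $q$ on $V$ has the form $q(x+A)=\ip hx$ with $h\perp A$.
The predictor $w_q=w^\star+h$ has residual $0$ outside $I$ and residual
$\eta_i(1-q(v_i))$ at $i\in I$. Hence
\begin{equation}\label{eq:ratio}
L_D(w_q)/\Ls=\sum_{i\in I}p_i\bigl(1-q(v_i)\bigr)^2 .
\end{equation}

\paragraph{Circuits.} A \emph{relation} is a vector $\lambda\in\R^I_{\ge0}$
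with $\sum_i\lambda_iv_i=0$. A \emph{circuit} of \emph{rank} $r\ge0$ is a set
of $r+1$ indices that is the support of a relation and whose vectors span a
space of dimension $r$. (All our circuits are thus positive circuits.) Its
linear dependence is unique up to scale. Adding multiples of this dependence
shows that the span of a circuit equals its cone $\pos$ of nonnegative
combinations. Circuits of size one are zero vectors. We call circuits of size
two \emph{pairs} and circuits of size three \emph{triangles}. The span of a
triangle is a \emph{triangle plane}.

The support of a nonzero relation contains a circuit. Indeed, take a nonzero
relation of minimal support inside it. If that support carried a second,
independent linear dependence, subtracting a suitable multiple of it would
shrink the support. So we can decompose any relation greedily: choose a
circuit in its support, subtract the largest multiple of that circuit's
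relation that keeps all entries nonnegative, and repeat.

The same applies to the images of the $v_i$ in a quotient $V/P$, where we
speak of relations and circuits \emph{modulo $P$}. In particular,
\begin{equation}\label{eq:decomp}
p=\sum_C\mu_C\lambda^C,\qquad \mu_C\ge0,\qquad\sum_C\mu_C=1,
\end{equation}
where $C$ ranges over circuits modulo $P$ and $\lambda^C$ is the relation on
$C$ whose entries sum to $1$. An index with $v_i\in P$ is a circuit modulo
$P$ and lies in no larger one, so the circuits of size one have total weight
$p(P)$. Let $\kappa(P)$ be the largest rank of a circuit modulo $P$. Clearly
$\kappa(P)\le\dim V/P$.

\paragraph{Flats.} A subspace $P\subseteq V$ is a \emph{$k$-flat} if
$P=\pos\{v_i:i\in T\}$ for some $T\subseteq I$ with $|T|\le\dim P+k$. Thus
$\{0\}$ is a $0$-flat, a $k$-flat is also a $(k+1)$-flat, and the span of a
circuit is a $1$-flat. More generally, if $P$ is a $k$-flat and $C$ is a
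circuit modulo $P$, then $P+\spn\{v_i:i\in C\}$ is a $(k+1)$-flat: it is the
cone generated by $T\cup C$ and has dimension $\dim P+|C|-1$. We call this
step \emph{adjoining} $C$.

The averaging step in the following lemma is due to
\citet[Section~3.2]{LW}.

\begin{lemma}[average circuit size]\label{lem:main}
For every $k$-flat $P$ and every decomposition \eqref{eq:decomp} modulo $P$,
\begin{equation}\label{eq:fine}
\delta_k\le\sum_C\mu_C\,(|C|-1).
\end{equation}
In particular,
\begin{equation}\label{eq:coarse}
\delta_k\le\kappa(P)\,\bigl(1-p(P)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Averaging.} Let $Q$ be the set of linear functionals $q$ on $V$ that
vanish on $P$ and satisfy $f_i:=1-q(v_i)\ge0$ for all $i\in I$. It is bounded,
because $\sum_ip_if_i=1$ and the $v_i$ span $V$. So $Q$ is a polytope
containing $0$, and there is a random vertex $q$ of $Q$ with $\E q=0$. Then
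$\E f_i=1$ for all $i$. For a circuit $C$ modulo $P$, the nonnegative numbers
$\lambda^C_if_i$ sum to $1$, so each is at most $1$. Therefore
\[
\E\sum_ip_if_i^2=\sum_C\mu_C\sum_{i\in C}\E\bigl[\lambda^C_if_i^2\bigr]
\le\sum_C\mu_C\sum_{i\in C}\E f_i=\sum_C\mu_C|C| .
\]
By \eqref{eq:ratio}, some vertex $q$ has $L_D(w_q)/\Ls\le\sum_C\mu_C|C|$.

\emph{Selection.} We approach this $w_q$ by selections of budget $d+k$. Since
$q$ is a vertex, there are indices with $q(v_i)=1$ whose vectors form a basis
of $V/P$. Let $Z$ consist of these, together with indices outside $I$ whose
features form a basis of $A$. Let $T$ generate $P$ as in the definition of a
$k$-flat. The features of $Z$ are independent, those of $T\cup Z$ span $X$,
and $|T|+|Z|\le\dim X+k\le d+k$. The residual of $w_q$ is $0$ on $Z$ and
$\eta_i\ne0$ on $T$, so these two sets are disjoint.

Since $-\sum_{i\in T}v_i\in\pos\{v_i:i\in T\}$, there are $\alpha_i>0$ with
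$\sum_{i\in T}\alpha_iv_i=0$, that is,
$\sum_{i\in T}(\alpha_i/\eta_i)x_i\in A$. Hence there are real numbers $c_i$
with
\[
\sum_{i\in T\cup Z}c_ix_i=0,\qquad c_i=\alpha_i/\eta_i\quad(i\in T).
\]
Choose $u$ with $\ip u{x_i}=c_i$ for $i\in Z$, and put
$w_\varepsilon=w_q-\varepsilon u$. Use the weights $\omega_i=1/\varepsilon$
on $Z$ and $\omega_i=c_i/\rho_i(w_\varepsilon)$ on $T$, which are positive
for small $\varepsilon>0$. Then $\omega_i\rho_i(w_\varepsilon)=c_i$ on all of
$T\cup Z$, so $w_\varepsilon$ solves the weighted normal equation. As the
selected features span $X$, the learner's output has loss
$L_D(w_\varepsilon)$. Letting $\varepsilon\to0$ proves \eqref{eq:fine}.

For \eqref{eq:coarse}, note that circuits of size one contribute nothing,
while the others have total weight $1-p(P)$ and rank at most $\kappa(P)$.
\end{proof}

\section{Proofs and constructions}\label{sec:proofs}

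\begin{lemma}[lines]\label{lem:lines}
Let $P$ be a $j$-flat with $\kappa(P)\le1$, and let $m=\dim V/P$. Then
$\delta_{j+t}\le1-t/m$ for $0\le t<m$, and $\delta_{j+t}=0$ for $t\ge m$.
\end{lemma}

\begin{proof}
Work in $V/P$. By \eqref{eq:decomp} every nonzero $v_i$ belongs to a pair, so
each line $\R v_i$ carries vectors in both directions. These lines are
independent. Otherwise a minimal dependent family would have at least three
members, and choosing a vector of the appropriate sign on each would give a
circuit of rank at least $2$. So there are exactly $m$ lines. Adjoin a pair
from each of the $\min\{t,m\}$ heaviest to get a $(j+t)$-flat $P'$. If
$t\ge m$, then $P'=V$. If $t<m$, then $p(P')\ge t/m$, and $\kappa(P')\le1$
because the other lines remain independent modulo $P'$. In both cases apply
\eqref{eq:coarse}.
\end{proof}

\paragraph{Upper bounds in Theorems~\ref{thm:half} and~\ref{thm:general}.}
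Fix an integer $r\ge1$. Start from $\{0\}$ and keep adjoining circuits of
rank greater than $r$ modulo the current flat, until none is left. If this
takes $j$ steps, the result is a $j$-flat $P$ with
\[
j(r+1)\le\dim P\le d,\qquad \kappa(P)\le r .
\]
For Theorem~\ref{thm:general} take $r=\lfloor d/(k+1)\rfloor$. Then
$(k+1)(r+1)>d$, so $j\le k$, and \eqref{eq:coarse} gives $\delta_k\le r$.

For Theorem~\ref{thm:half} take $r=1$. Then $j\le d/2\le k$ and
$m=\dim V/P\le d-2j$. By Lemma~\ref{lem:lines}, either $\delta_k=0$, or $m>0$
and
\[
\delta_k\le1-\frac{k-j}{m}\le1-\frac{k-j}{d-2j}\le1-\frac kd .
\]
The last step holds because $(k-j)d-k(d-2j)=j(2k-d)\ge0$.\qed

\paragraph{Construction for the lower bounds.} We use the simplex blocks of
\citet{Zhang}. Let $s>k$ and split $\R^d$ into orthogonal blocks of positive
dimensions $r_1,\dots,r_s$. The $r_j+1$ features of block $j$ are the vectors
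of a basis of the block and the negative of their sum. Give each such feature
$x$ the label $\ip{w^\circ}x+b_j$, where $b_j^2=1/(r_j(r_j+1))$ and $w^\circ$
is chosen below.

For every predictor the residuals in block $j$ sum to $(r_j+1)b_j$. Their
squares therefore sum to at least $(r_j+1)b_j^2=1/r_j$, with equality at
$w^\circ$. Thus $N\Ls=\sum_j1/r_j$. If $r_j$ of these residuals vanish, the
squares sum to $(r_j+1)^2b_j^2=1+1/r_j$.

A selection of budget $d+k$ whose features span $\R^d$ has at least $r_j$
points in each block $j$. So in at least $s-k$ blocks it has exactly $r_j$.
The objective separates over blocks, so in those blocks the output
interpolates the selected points. Its ratio is at least
\begin{equation}\label{eq:lower}
1+\frac{s-k}{1/r_1+\dots+1/r_s}.
\end{equation}
For any other selection, the minimum-norm output lies in the span of the
selected features, which is one of finitely many proper subspaces. Take
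$w^\circ=Mh$ with $h$ outside all of them. The excess $L_D(w)-\Ls$ is a
positive definite quadratic form in $w-w^\circ$, and neither this form nor
$\Ls$ depends on $M$. So for large $M$ these selections also have ratio at
least \eqref{eq:lower}.

This proves the lower bound in Theorem~\ref{thm:general}. Taking all $r_j=1$
gives the lower bound in Theorem~\ref{thm:half} for $k<d$, and for $k=d$ it
is trivial.\qed

\section{Structural results}\label{sec:structure}

Two upper bounds remain, both with $k=1$. In each we work with a triangle
plane of largest mass. The three rays of a triangle cut its plane into three
sectors, so every vector of the plane off these rays is a strictly positive
combination of two vectors of the triangle.

\paragraph{Dimension three.}

\begin{proposition}\label{prop:three}
If $\dim V\le3$, then $\delta_1\le\frac23$.
\end{proposition}

\begin{proof}
If a circuit spans $V$, then $\delta_1=0$ by \eqref{eq:coarse}. If all
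circuits have rank at most $1$, apply Lemma~\ref{lem:lines} to the flat
$\{0\}$. So assume that $\dim V=3$, that no circuit has size four, and that
triangles exist. Let $a_1,a_2,a_3$ be the vectors of a triangle whose plane
$P$ has the largest mass, and put $Y=\bigcup_l\R_{\ge0}\,a_l$.

Take a linear functional $\varphi$ with kernel $P$, and let
\[
U=\{v_i/\varphi(v_i):\varphi(v_i)>0\},\qquad
W=\{v_i/\varphi(v_i):\varphi(v_i)<0\}.
\]
Both sets lie in the affine plane $\varphi=1$. Both are nonempty, since the
$v_i$ span $V$ and $\sum_ip_iv_i=0$. Up to positive scaling, which preserves
circuits, the vectors outside $P$ are the $u\in U$ and the $-w$ with
$w\in W$. For all such $u$ and $w$ we have
\[
w-u\in Y.
\]
Otherwise $w-u$ is a strictly positive combination of some $a_l$ and $a_m$,
and $u,-w,a_l,a_m$ form a circuit of size four. It follows that if $u\ne w$,
then $u$, $-w$ and one $a_l$ form a triangle, so $\spn(u,w)$ is a triangle
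plane. We claim that \emph{either $U=W$ is a single point, or at most two
triangle planes cover $U\cup W$.}

Suppose first that one of the two sets is a single point. After replacing
$\varphi$ by $-\varphi$ if necessary, $U=\{u\}$. If $W$ contained points
$w_l=u+s_la_l$ with $s_l>0$ for all three $l$, then a strictly positive
combination of the $u-w_l$ would vanish, and $u,-w_1,-w_2,-w_3$ would form a
circuit of size four. So $W$ lies on two rays from $u$, which gives the claim.

Now suppose that both sets have at least two points. The lines $\R a_l$ cut
$P$ into the six open sectors $\{sa_l-ta_m:s,t>0\}$, $l\ne m$. Hence for
$y,y'\in Y$ there are two possibilities. Either $y$ and $y'$ lie on a common
ray of $Y$, and $y-y'$ lies on the line of that ray. Or $y-y'$ lies in an
open sector, and then it determines $y$ and $y'$. For distinct $u,u'\in U$,
different points $w\in W$ give different representations
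$u'-u=(w-u)-(w-u')$. So $u'-u$ lies in no open sector, and every $w-u$ is a
multiple of $u'-u$. Thus the line through any two points of $U$ contains $W$.
As $|W|\ge2$, all of $U\cup W$ lies on one affine line, and hence in one
triangle plane. This proves the claim.

If two triangle planes cover $U\cup W$, then together with $P$ they contain
every $v_i$. So $p(P)\ge\frac13$, and \eqref{eq:coarse} gives
$\delta_1\le\frac23$. If $U=W=\{u\}$, then $\R u$ is a $1$-flat containing
every $v_i$ outside $P$. Applying \eqref{eq:coarse} to $P$ and to $\R u$
gives $\delta_1\le\min\{1-p(P),\,2p(P)\}\le\frac23$.
\end{proof}

\paragraph{Dimension four.}

\begin{proposition}\label{prop:four}
If $\dim V\le4$, then $\delta_1\le1$.
\end{proposition}

\begin{proof}
If some circuit has rank at least $3$, apply \eqref{eq:coarse} to its span.
If all circuits have rank at most $1$, apply \eqref{eq:coarse} to $\{0\}$. So
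assume that the largest circuits are triangles, and let $T$ be a triangle
whose plane $P$ has the largest mass.

\emph{Every triangle $C$ modulo $P$ is a triangle in $V$.} Otherwise
$-\sum_i\lambda_i^Cv_i$ is a nonzero vector of $P$, hence a strictly positive
combination of $t\in\{1,2\}$ vectors of $T$. Together with $C$ these are
$3+t$ vectors of rank $2+t$ that support a relation. They form a circuit of
size at least four, a contradiction.

Now decompose $p$ modulo $P$ greedily. Remove the circuits of size one, and
then remove pairs for as long as the support contains one. Let $\pi\le p$ be
the remaining relation modulo $P$, and let $\tau=\sum_i\pi_i$. Since
$\dim V/P\le2$, the relation $\pi$ decomposes into triangles modulo $P$. So
\eqref{eq:fine} gives
\[
\delta_1\le\bigl(1-p(P)-\tau\bigr)+2\tau=1-p(P)+\tau .
\]
It remains to show that $\tau\le p(P)$. If $\pi\ne0$, fix a triangle $C$
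modulo $P$ in its support. It spans $V/P$, and in $V$ it is a triangle with
some plane $P'$. Let $i$ be any other index in the support of $\pi$. Modulo
$P$, the vector $-v_i$ lies on none of the three rays of $C$, because the
support contains no zero vector and no pair. So $i$ and two elements of $C$
form a triangle modulo $P$. This is a triangle in $V$, and therefore
$v_i\in P'$. Hence $\tau\le p(P')\le p(P)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:cells}.}
Propositions~\ref{prop:three} and~\ref{prop:four} give $\Fw(3,4)\le\frac53$
and $\Fw(4,5)\le2$. The bound \eqref{eq:lower} with $k=1$ and block
dimensions $(2,1)$ and $(2,2)$ gives the reverse inequalities.
Theorem~\ref{thm:half} gives $\Fw(4,6)=\frac32$.\qed

\section{Related work}\label{sec:related}

The problem and its solution for $n\le d$ and $n\ge2d$ are due to
\citet{HMSYerm,HMSYopen}. Their upper bounds use volume sampling
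\citep{DW17} and Steinitz's theorem. Here the values at $n=d$ and $n=2d$
reappear as the case $k=0$ of Theorem~\ref{thm:general} and the case $k=d$ of
Theorem~\ref{thm:half}.

From \citet{Zhang} we take the vectors $x_i/\eta_i$, the idea of combining a
circuit with interpolated points, the choice of weights from residual signs,
and the lower-bound instances. The alternative in dimension three between
three planes and a plane with a line, and the two estimates that finish it,
are also Zhang's. What we add there is a direct derivation of that
alternative. Zhang credits an independent preprint of Dewa with the value at
$n=2d-1$ and with the same lower bound.

\citet{LW} prove Theorem~\ref{thm:half} by an induction that removes
simplices and ends with independent lines. Our proof is a compact version of
that plan. In one branch of their proof of $\Fw(5,6)=\frac{11}5$ they use a
mean-zero random vertex of the polytope $Q$ and bound its cost on a circuit
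by the rank of that circuit modulo $P$. This is the averaging step of
Lemma~\ref{lem:main}, and our selection step is close to their realization
lemma. They begin with a decomposition of $p$ in $V$ and average over $P$
using a graph on the triangle planes. When that graph has a short cycle, they
appeal to Zhang's theorem for $(4,5)$. Proposition~\ref{prop:four} instead
fixes $P$ first and chooses the decomposition in $V/P$, where more pairs can
be available. We have not seen this argument, or the upper bound in
Theorem~\ref{thm:general}, in earlier work.

Building a positively spanned subspace one circuit at a time is classical
\citep{Reay}. The property of $Y$ used in Proposition~\ref{prop:three} is the
familiar fact that two distinct tropical lines meet in a point or a ray.

\section{Discussion}\label{sec:discussion}

\paragraph{The known obstructions.} \citet{Zhang} rules out several short
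routes to $(4,5)$ using \emph{rectangles}, such as the two triangles
$e_1,e_2,-e_1-e_2$ and $e_3,e_4,-e_3-e_4$ together with $-e_1-e_3$ and
$-e_2-e_4$. All four triangle planes can have mass below $\frac12$, and then
\eqref{eq:coarse} is too weak. Modulo $\spn(e_1,e_2)$, however, the last two
vectors become opposite to $e_3$ and $e_4$. The bound \eqref{eq:fine} charges
the resulting pairs $1$ per unit of mass, where \eqref{eq:coarse} charges
$2$. This is why rectangles need no separate treatment.

\paragraph{Conclusion.} The three cells and the line $n=2d-1$ follow from one
inequality and a suitable choice of flat. We do not settle Zhang's conjecture
that $\Fw(d,d+k)=1+\Gamma_{d,k}$ in every cell, but our bounds determine the
excess $\Fw(d,d+k)-1$ up to a constant factor. For $k\ge d/2$ it is known
exactly. For $1\le k\le d/2$ put $t=\lfloor d/(2k)\rfloor\ge1$. A partition of
$d$ into $2k$ parts of size at least $t$ gives $\Gamma_{d,k}\ge t/2$, while
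$\lfloor d/(k+1)\rfloor\le2t+1\le3t$. By Theorem~\ref{thm:general}, the
excess therefore lies between $\Gamma_{d,k}$ and $6\,\Gamma_{d,k}$.

\end{document}
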